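\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\AF}{\texttt{AdapFail}}
\newcommand{\sgn}{\operatorname{sign}}

\title{AdapFail algorithms as estimators:\\ three critical rates of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether an adaptive MCMC algorithm that violates Containment, an \AF{} algorithm, must give poor estimates. We assume that the kernels satisfy a common, strongly aperiodic minorisation on a set $C$, and that successive kernels differ in total variation by at most a deterministic constant times $n^{-\alpha}$. We prove that the usual estimator of the probability of $C$ then violates the functional central limit theorem if $\alpha\ge1$, that its mean squared error is not $O(1/n)$ if $\alpha>7/6$, and that it violates the ordinary central limit theorem if $\alpha>5/4$. None of the three thresholds can be lowered. Below each of them we construct an \AF{} algorithm that has the corresponding good property for every bounded function, with a random variance in the limit theorems.
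\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)$ by averaging $f$ along a simulated path. After $n$ steps the error is $S_n(f)/n$, where
\[
S_n(f):=\sum_{k=1}^n\big(f(X_k)-\pi(f)\big).
\]
For a well behaved chain $S_n(f)$ has order $\sqrt n$ in three senses: it obeys a central limit theorem (CLT), its second moment is $O(n)$, and its rescaled path obeys a functional CLT.

Adaptive MCMC \cite{GRS,HST} retunes the transition kernel during the run. Roberts and Rosenthal \cite{RR} proved that the law of $X_n$ still converges to $\pi$ under Diminishing Adaptation and Containment. The second condition asks that the convergence times of the kernels in use be bounded in probability. It is not necessary for convergence \cite{FMP}. However, {\L}atuszy\'nski and Rosenthal \cite{LR} showed that, under Diminishing Adaptation, it fails exactly when the convergence times of the adaptive process itself are unbounded in probability. They named such algorithms \AF{} and advised against using them. They also pointed out that their notion of efficiency differs from the one based on asymptotic variance. This leaves open whether their verdict extends to the estimates.

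The limit theory for adaptive MCMC runs in the other direction, deriving CLTs from drift, minorisation or uniform ergodicity assumptions \cite{AM,AFo,LV}. Brown and Rosenthal obtain laws of large numbers under a weaker form of Containment \cite{BR1}, and lower bounds for the convergence of the law of $X_n$ \cite{BR2}. Self-repellent and self-avoiding walks use the past to reduce $S_n(f)$ \cite{DHE,DA}, but their kernels do not in general preserve $\pi$. We know of no published lower bound on $S_n(f)$ that follows from the failure of Containment.

Here we determine how far the verdict extends. Suppose that the kernels share a strongly aperiodic small set $C$, and that the $n$th adaptation changes the kernel by at most a fixed constant times $n^{-\alpha}$. The results for $S_n=S_n(\one_C)$ are as follows.
\begin{center}
\begin{tabular}{lccc}
property & impossible for \AF{} if & possible if & best order of error\\ \hline
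functional CLT & $\alpha\ge1$ & $\alpha<1$ & $n^{\alpha/2}$\\
$\EE S_n^2=O(n)$ & $\alpha>7/6$ & $\alpha<7/6$ & $n^{(3\alpha-1)/5}$\\
CLT & $\alpha>5/4$ & $\alpha<5/4$ & $n^{(2\alpha-1)/3}$
\end{tabular}
\end{center}
The last column refers in turn to $\max_{k\le n}|S_k|$, to the root mean square of $S_n$, and to the size of $S_n$ in probability. For $\alpha$ strictly between the threshold and $2$, every \AF{} algorithm has at least this error along a subsequence, and examples match the exponent as closely as we wish. We do not decide the cases $\alpha=7/6$ and $\alpha=5/4$.

Thus at the familiar rate $1/n$, and given the common small set, Containment is \emph{necessary} for the functional CLT. On the other hand, an \AF{} algorithm with summable adaptation can estimate every bounded function, asymptotically, almost as well as independent sampling.

The thresholds differ for the following reason. At regeneration times the accumulated error is almost a martingale, and slow kernels give it a large variance. Slow adaptation can add little drift to this martingale, but it can change the variance. Raising the variance whenever the error is large makes large errors short-lived. This does not help the maximum, but it does help at a fixed time. The idea of localising a martingale in this way is known from controlled random walks \cite{Al,GPZ}. Our task is to find how much of it survives when the control must act through slowly changing, $\pi$-invariant kernels.

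Section \ref{sec:class} defines the algorithms and describes the two ways in which they can violate Containment. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:example} gives an example attaining them, and Section \ref{sec:all} extends it to all bounded functions.

\section{The class $\AF(\alpha)$}\label{sec:class}

Let $\{P_\theta\}_{\theta\in\Theta}$ be a jointly measurable family of Markov kernels on a countably generated space $\mathcal X$, each with stationary distribution $\pi$. As in \cite{LR}, assume that $\|P_\theta^n(x,\cdot)-\pi\|\to0$ for all $x$ and $\theta$, where $\|\cdot\|$ is the total variation distance. An adaptive algorithm is a process $(X_n,\theta_n)$, adapted to a filtration $(\G_n)$ that may carry auxiliary randomness, with
\[
\PP(X_{n+1}\in\cdot\mid\G_n)=P_{\theta_n}(X_n,\cdot).
\]
Put $d(\theta,\theta'):=\sup_x\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|$ and $D_n:=d(\theta_n,\theta_{n+1})$, and let
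\[
M_\varepsilon(x,\theta):=\inf\{n\ge1:\|P_\theta^n(x,\cdot)-\pi\|\le\varepsilon\}.
\]
Containment means that $M_\varepsilon(X_n,\theta_n)$ is bounded in probability for each $\varepsilon>0$. Since the distance to stationarity is non-increasing, this is equivalent to
\begin{equation}\label{eq:cont}
\lim_{M\to\infty}\limsup_{n\to\infty}\EE\|P_{\theta_n}^M(X_n,\cdot)-\pi\|=0.
\end{equation}
By the main theorem of \cite{LR}, an algorithm with $D_n\to0$ in probability is \AF{} if and only if Containment fails. We work with this characterisation.

\begin{defi}\label{def}
For $\alpha>0$, an algorithm belongs to $\AF(\alpha)$ if
\begin{itemize}
\item[(a)] Containment fails;
\item[(b)] there is a constant $\kappa>0$ such that $D_n\le\kappa n^{-\alpha}$ almost surely for all $n\ge1$;
\item[(c)] there are a set $C$, a probability measure $\nu$ and $\beta>0$, with $\pi(C)>0$ and $\nu(C)>0$, such that $P_\theta(x,\cdot)\ge\beta\nu$ for all $x\in C$ and $\theta\in\Theta$.
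\end{itemize}
\end{defi}

\begin{remark}
The classes shrink as $\alpha$ grows. Condition (c) is a simultaneous minorisation of the kind used in \cite{RR}, but we assume no drift condition and no reversibility. On a countable space it holds for every family of lazy kernels, with $C$ a single point.
\end{remark}

We use Nummelin's splitting \cite{Nu,MT}. Take $\beta\le1/2$. Given the whole run, draw independent $\xi_n\in\{0,1\}$, with success probability $\beta\,\frac{d\nu}{dP_{\theta_n}(X_n,\cdot)}(X_{n+1})$ if $X_n\in C$, and $\beta$ otherwise. Then $(X_n,\xi_n)$ is an adaptive chain for the filtration $\G_n\vee\sigma(\xi_0,\dots,\xi_n)$. Its kernels are the split kernels, which are ergodic with stationary law $\pi\otimes\mathrm{Bernoulli}(\beta)$. Splitting at most doubles $d$, and it does not decrease the expectation in \eqref{eq:cont}. The set $A:=C\times\{1\}$ is an atom for all the split kernels. Put $m:=1/(\beta\pi(C))\ge2$ and
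\[
Y_n:=m\sum_{k=1}^n\one_A(X_k,\xi_k)-n .
\]
Then
\begin{equation}\label{eq:split}
\pi(C)Y_n-S_n(\one_C)=\sum_{k=1}^n\one_C(X_k)(\xi_k/\beta-1)
\end{equation}
is a martingale with bounded increments.

Until the end of Section \ref{sec:lower}, the symbols $X_n,P_\theta,\pi,\nu,\kappa,\G_n$ refer to the split chain, while $S_n:=S_n(\one_C)$ keeps its meaning. Thus $P_\theta(x,\cdot)=\nu$ on $A$, $\nu(A)>0$ and $\pi(A)=1/m$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the algorithm.

For the Markov chain with kernel $P_\theta$, let $\sigma\ge0$ be the hitting time of $A$, let $R\ge1$ be the return time from $A$, and put $q_\theta(k):=\PP^\theta_A(R>k)$. Stationarity gives $\PP_\pi^\theta(\sigma=k)=q_\theta(k)/m$, and hence Kac's formula $\EE_A^\theta R=m$. We measure the slowness of $P_\theta$ on the time scale $t>0$ by
\[
G_\theta(t):=\frac1t\,\EE_\pi^\theta(\sigma\wedge t)=\frac1{mt}\sum_{k\ge0}(k\wedge t)\,q_\theta(k).
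\]
This is continuous in $t$ and tends to $0$ as $t\to\infty$.

\begin{lemma}\label{lem:G}
For $0<h\le t$ and all $\theta,\theta'$,
\[
\frac ht\,G_\theta(h)\le G_\theta(t)\le G_\theta(h)\le1,
\qquad
G_{\theta'}(t)\le\big(1+t\,d(\theta,\theta')\big)G_\theta(t).
\]
\end{lemma}
\begin{proof}
The first inequalities follow from the definition. For the last, start both chains at one $\pi$-distributed point and couple each step maximally. For $v\le t$ this gives
$\PP_\pi^{\theta'}(\sigma>v)\le\PP_\pi^\theta(\sigma>v)+d(\theta,\theta')\,\EE_\pi^\theta(\sigma\wedge t)$.
Integrate over $v\in[0,t]$.
\end{proof}

Containment can fail because the chain stays away from $A$, or because the kernels cut off part of the mass of $\pi$ from $A$. There is no third possibility.

\begin{prop}\label{prop:two}
For an algorithm in $\AF(\alpha)$ with $\alpha<2$, there is $\gamma>0$ for which at least one of the following holds.
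\begin{itemize}
\item[(I)] For infinitely many $n$, the probability of no visit to $A$ during $[n-\lceil\gamma n^{\alpha/2}\rceil,n)$ is at least $\gamma$.
\item[(II)] For every $t>0$, $\limsup_n\PP(G_{\theta_n}(t)\ge\gamma)\ge\gamma$.
\end{itemize}
\end{prop}
\begin{proof}
Suppose that both fail for every $\gamma$. We prove \eqref{eq:cont}. Fix $\varepsilon\in(0,1)$. As (II) fails, there are $t_i$ such that $\PP(G_{\theta_n}(t_i)>2^{-i})\le\varepsilon2^{-i}$ for all large $n$, and hence for all $n$ after enlarging $t_i$. Thus
\[
\mathcal K:=\{\theta:G_\theta(t_i)\le2^{-i}\text{ for all }i\ge1\}
\]
satisfies $\PP(\theta_n\notin\mathcal K)\le\varepsilon$ for all $n$.

The set $\{q_\theta:\theta\in\mathcal K\}$ has compact closure in $\ell^1$. Each $q$ in the closure is the tail sequence of a law on $\{1,2,\dots\}$ with mean $m$ and mass $\nu(A)>0$ at $1$. Let $u_q$ be its renewal sequence, extended by zero to negative arguments, and put
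\[
\Delta_M(q):=\frac12\sum_{k\ge0}q(k)\,\big|u_q(M-k)-1/m\big| .
\]
This is the distance to stationarity at time $M$ of the age chain of the renewal process, so it decreases to $0$. It is continuous in $q$, so the convergence is uniform by Dini's theorem. Decomposing at the last visit to $A$ gives $\|\nu P_\theta^M-\pi\|\le\Delta_M(q_\theta)$. We can therefore choose $M$ such that $H_\theta(x):=\|P_\theta^{2M}(x,\cdot)-\pi\|$ satisfies
\[
\pi(H_\theta)\le G_\theta(M)+\Delta_M(q_\theta)\le\varepsilon\qquad(\theta\in\mathcal K).
\]

Let $n$ be large and $n':=n-\lceil\varepsilon n^{\alpha/2}\rceil$. As in \cite{RR}, couple the algorithm on $[n',n]$ with the chain whose parameter is frozen at $\theta_{n'}$. They separate with probability $O(\varepsilon^2)$. As (I) fails, the frozen chain visits $A$ during $[n',n)$ with probability $1-O(\varepsilon)$. Given $\G_{n'}$ and the time of its first visit, its law at time $n$ has the form $\nu P_{\theta_{n'}}^l$. This is at most $m\pi$, because $\nu\le m\pi$. Hence $\EE H_{\theta_{n'}}(X_n)=O(\varepsilon)$. Finally, $|H_{\theta_n}-H_{\theta_{n'}}|\le2M\,d(\theta_n,\theta_{n'})\to0$ uniformly. This proves \eqref{eq:cont}, a contradiction.
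\end{proof}

\section{Relation to the error of ergodic averages}\label{sec:lower}

A \emph{tour} is the stretch between two successive visits to $A$. A tour of length $R$ changes $Y$ by $m-R$, which has mean zero under every frozen kernel. We detect the spreading of $Y$ with two test functions.

Fix $n$, put $D:=\kappa n^{-\alpha}$, and let $s\ge2m$ be an integer. Let $\phi_1,\phi_2$ be the piecewise quadratic $C^1$ functions that vanish on $[-\infty,-3s]$ and have
\[
\phi_1''=s^{-1}\one_{(-3s,3s)},\qquad
\phi_2''=s^{-1}\big(\one_{(-3s,3s)}-\one_{(3s,9s)}\big).
\]
Then $0\le\phi_i'\le6$, $\phi_1$ is convex, and $\phi_2\le36s$. If $k\ge n$ and $X_k\in A$, let $\tilde R\le\infty$ be the time until the next visit of the adaptive chain to $A$, and put
\[
\Lambda_k^i:=\EE\big[\phi_i(Y_k+m-\tilde R)\mid\G_k\big]-\phi_i(Y_k).
\]

\begin{lemma}\label{lem:tour}
There are constants $c_0,K_0>0$ such that, if $Ds^2\le c_0$, then with $g:=G_{\theta_k}(s)$,
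\begin{align*}
&\Lambda_k^1=\Lambda_k^2\ge c_0\,g &&\text{if }|Y_k|\le s,\\
&\Lambda_k^1\ge-K_0DY_k^2\,g\quad\text{and}\quad\Lambda_k^2\ge-K_0\,g &&\text{if }|Y_k|>s.
\end{align*}
\end{lemma}
\begin{proof}
Work conditionally on $\G_k$. Write $y=Y_k$, $q=q_{\theta_k}$ and $\tilde q(j)=\PP(\tilde R>j)$, and let $R$ be the return time under $P_{\theta_k}$. After $l$ steps the kernel has moved by at most $lD$, and a coupling failure at that step matters only if the frozen tour has not ended. By Lemma \ref{lem:G},
\begin{equation}\label{eq:tails}
|\tilde q(j)-q(j)|\le D\sum_{l<j}l\,q(l)\le mD\ell g\qquad(j\le\ell,\ \ell\ge s).
\end{equation}
Sum by parts and take $\ell=|y|+4s$. We find that replacing $\tilde R$ by $R$ changes $\Lambda_k^i$ by $O(D(|y|+s)^2g)$.

The variable $\zeta:=m-R$ has mean zero, so $\EE\phi_1(y+\zeta)\ge\phi_1(y)$. This proves the bound on $\Lambda_k^1$ for $|y|>s$. If $|y|\le s$, then $\phi_1=\phi_2$ on the relevant range, and
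\[
\EE\phi_1(y+\zeta)-\phi_1(y)\ge\frac{\EE[|\zeta|(|\zeta|\wedge s)]}{2s}\gtrsim\frac{\EE[R(R\wedge s)]}{s}\ge mg .
\]
For the middle step, $|\zeta|\ge R/2$ on $\{R\ge2m\}$. The event $\{R<2m\}$ contributes at most $4m^2$ to the second numerator, while $\{R=1\}$ contributes at least $\nu(A)$ to the first. The first assertion follows if $c_0$ is small.

For the bound on $\Lambda_k^2$, put $R':=\tilde R\wedge s$. Taylor's formula gives
\[
\Lambda_k^2\ge\phi_2'(y)(m-\EE R')-\frac{\EE(m-R')^2}{2s}-36s\,\tilde q(s).
\]
Note that $sg\ge\PP_\pi^{\theta_k}(\sigma\ge1)\ge1/2$. By \eqref{eq:tails}, $\EE R'\le m+mDs^2g$ and
\[
s^2\tilde q(s)\le\EE R'^2=\sum_{j<s}(2j+1)\tilde q(j)\le m+2msg+mDs^3g\lesssim sg .
\]
Each of the three terms is therefore at least $-O(g)$.
\end{proof}

We need two further facts. First, for bounded stopping times $n\le a\le b$,
\begin{equation}\label{eq:tele}
\EE\Big[\sum_{a\le k<b}\one_A(X_k)\Lambda_k^i\Bigm|\G_a\Big]\le\EE\big[\phi_i(Y_b+m)\mid\G_a\big].
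\end{equation}
Indeed, the increments of $\phi_i(Y)$ over the tours begun in $[a,b)$ telescope, $\phi_i$ is non-negative and non-decreasing, and the last of these tours ends at a level no higher than $Y_b+m$ (at $-\infty$ if it never ends). Second,
\begin{equation}\label{eq:count}
\#\{a\le k<b:|Y_k|\le s/2\}\le2s+m\,\#\{a\le k<b:X_k\in A,\ |Y_k|\le s\}.
\end{equation}
To see this, truncate $Y$ to $[-s/2,s/2+1]$. The truncated process falls by $1$ at each time counted on the left that is not a visit to $A$. It rises only at the times counted on the right, and then by at most $m-1$.

All of the above remains true with $Y_k-Y_n$ in place of $Y_k$.

\begin{thm}\label{thm:lower}
For every algorithm in $\AF(\alpha)$ with $1\le\alpha<2$, there is $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $\alpha=1$, then $\displaystyle\limsup_n\PP\Big(\max_{n\le k\le(1+\varepsilon)n}|S_k-S_n|\ge c\sqrt n\Big)\ge c$ for every $\varepsilon>0$.
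\item[(ii)] If $\alpha>1$, then $\displaystyle\limsup_n\PP\Big(\max_{k\le n}|S_k|\ge c\,n^{\alpha/2}\Big)\ge c$.
\item[(iii)] If $\alpha>7/6$, then $\displaystyle\limsup_n n^{-(3\alpha-1)/5}(\EE S_n^2)^{1/2}\ge c$.
\item[(iv)] If $\alpha>5/4$, then $\displaystyle\limsup_n\PP\big(|S_n|\ge c\,n^{(2\alpha-1)/3}\big)\ge c$.
\end{itemize}
\end{thm}

\begin{proof}
The exponents in (ii)--(iv) exceed $1/2$, and it suffices to prove (i) for small $\varepsilon$. So by \eqref{eq:split} and Doob's inequality we may replace $S$ by $Y$.

In case (I) of Proposition \ref{prop:two}, $Y$ falls with probability at least $\gamma$ by $\lceil\gamma n^{\alpha/2}\rceil$ between two deterministic times of size $n-o(n)$. All four assertions follow, since no exponent exceeds $\alpha/2$. Assume (II) from now on, and let $n$ be large.

\emph{Proof of (i).} Take $s=\lfloor(c_0/D)^{1/2}\rfloor\asymp\sqrt n$. Let $Q$ be the event that $|Y_k-Y_n|\le s/2$ for all $n\le k\le(1+\varepsilon)n$. Apply Lemma \ref{lem:tour} and \eqref{eq:tele} to $Y-Y_n$ and $\phi_2$, stopping at the exit from $[-s/2,s/2]$ or at $\lfloor(1+\varepsilon)n\rfloor$. This gives
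\begin{equation}\label{eq:exit}
\EE\Big[\one_Q\sum_{n\le k<\lfloor(1+\varepsilon)n\rfloor}\one_A(X_k)\,G_{\theta_k}(s)\Bigm|\G_n\Big]\lesssim s .
\end{equation}
Fix $t$, and suppose that $Q$ occurs and $G_{\theta_n}(t)\ge\gamma$. Let $l$ be a power of two in $[1/(Dt),\varepsilon n]$. Lemma \ref{lem:G} with $h=1/(Dl)\le t$ gives $G_{\theta_k}(s)\ge\gamma/(2sDl)$ for $n+l/2\le k<n+l$. By \eqref{eq:count} this interval contains at least $l/(4m)$ visits to $A$. So it contributes $\gtrsim1/(sD)\gtrsim s$ to the sum in \eqref{eq:exit}.

There are at least $\log_2(\varepsilon\kappa t)-1$ such $l$. Hence, for $t$ large, $\PP(Q\mid\G_n)\le1/2$ on $\{G_{\theta_n}(t)\ge\gamma\}$. By (II), $\limsup_n\PP(Q^c)\ge\gamma/2$.

\emph{Proof of (ii).} For $\alpha>1$ put
\[
\eta:=\sum_{k\ge n}\kappa k^{-\alpha}\asymp nD,\qquad E_n:=\{G_{\theta_n}(1/\eta)\ge\gamma/2\}.
\]
All later kernels are within $\eta$ of $P_{\theta_n}$. So (II) and Lemma \ref{lem:G} give $\PP(E_n)\ge\gamma$, and on $E_n$,
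\begin{equation}\label{eq:slow}
h\,G_{\theta_k}(h)\ge\frac\gamma{4\eta}\qquad(k\ge n,\ h\ge1/\eta).
\end{equation}
The bound \eqref{eq:exit} holds whenever $Ds^2\le c_0$. Use it with $\varepsilon=1$ and with $s$ a small multiple of $n^{\alpha/2}$. By \eqref{eq:count} and \eqref{eq:slow}, the sum is $\gtrsim n/(s\eta)$ on $Q\cap E_n$. Thus $\PP(Q\mid\G_n)\lesssim Ds^2$ on $E_n$. This is at most $1/2$ if the multiple is small, which proves (ii).

\emph{Proof of (iii) and (iv).} We choose a large constant $K$ below, and then a small constant $\varepsilon$. Take
\begin{align*}
&\text{for (iii):}&&i=1,&&s=\lfloor\varepsilon(D^2\eta)^{-1/5}\rfloor,&&F(y)=4y^2/s^2;\\
&\text{for (iv):}&&i=2,&&s=\lfloor\varepsilon(D\eta)^{-1/3}\rfloor,&&F(y)=\one\{|y|>s/2\}.
\end{align*}
In each case $s$ has the order asserted in the theorem, $Ds^2\to0$ and $s\eta\to\infty$. It suffices to find $k\in[n,3n)$ with $\EE F(Y_k)$ bounded away from zero.

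Work on $E_n$, and let $a$ be a stopping time with values in $[n,2n)$. Let $h$ be the largest number in $[1/\eta,s]$ with $G_{\theta_a}(h)\ge4KDs^2$. It exists by \eqref{eq:slow}. Put
\[
g:=G_{\theta_a}(h),\qquad t:=\lceil Ks^2/(hg)\rceil .
\]
Then $Ks\le t\le8Ks^2\eta/\gamma\le n/2$ and $2tDh\le1$. By Lemma \ref{lem:G},
\begin{equation}\label{eq:window}
\frac{hg}{2s}\le G_{\theta_k}(s)\le2g\qquad(a\le k<a+2t).
\end{equation}
If $h<s$ then $g=4KDs^2$, so \eqref{eq:slow} gives
\[
1/h\le\max\{1/s,\ 16KDs^2\eta/\gamma\}.
\]
For small $\varepsilon$ it follows that $Ds^3/h\le1$ in case (iii), and that $h=s$ in case (iv). These two requirements are the source of the exponents. In both cases Lemma \ref{lem:tour} and \eqref{eq:window} now give, at the visits to $A$ in $[a,a+2t)$,
\[
\Lambda_k^i\ge\frac{hg}s\Big(\frac{c_0}2\one\{|Y_k|\le s\}-2K_0F(Y_k)\Big).
\]
Also $\phi_i(y+m)\le36s(1+F(y))$, and $F(y)\ge\one\{|y|>s/2\}$. Put
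\[
\bar F:=\frac1t\,\EE\Big[\sum_{a\le k<a+2t}F(Y_k)\Bigm|\G_a\Big].
\]
Average \eqref{eq:tele} over $b=a+t,\dots,a+2t-1$, use \eqref{eq:count} on $[a,a+t)$, and divide by $thg/s\ge Ks$. We obtain
\[
\frac{c_0}{2m}\Big(1-\bar F-\frac2K\Big)-2K_0\bar F\le\frac{36}K(1+\bar F).
\]
For $K$ large this forces $\bar F\ge c_1$, a positive constant.

Starting at $n$, lay such windows $[a,a+2t)$ end to end until time $2n$ is reached. They lie in $[n,3n)$ and have total length at least $n$. Summing the conditional bounds gives
\[
\sum_{n\le k<3n}\EE F(Y_k)\ge\tfrac12c_1n\,\PP(E_n)\ge\tfrac12c_1\gamma n .
\]
The required $k$ therefore exists.
\end{proof}

Write $\hat S_n(f)\in C[0,1]$ for the linear interpolation of $k/n\mapsto S_k(f)/\sqrt n$.

\begin{cor}\label{cor}
Suppose that conditions (b) and (c) of Definition \ref{def} hold. Then each of the following implies Containment:
\begin{itemize}
\item[(i)] $\alpha\ge1$, and $\hat S_n(\one_C)$ is tight in $C[0,1]$;
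\item[(ii)] $\alpha>7/6$, and $\EE S_n(\one_C)^2=O(n)$;
\item[(iii)] $\alpha>5/4$, and $S_n(\one_C)/\sqrt n$ is bounded in probability.
\end{itemize}
\end{cor}
\begin{proof}
Since the classes are nested, we may take $\alpha=1$ in (i) and $\alpha<2$ otherwise. Theorem \ref{thm:lower}(i) contradicts the modulus of continuity criterion for tightness. Parts (iii) and (iv) of that theorem give the other two statements.
\end{proof}

\section{An example attaining the bounds}\label{sec:example}

The example lives on a star. One heavy leaf is gradually cut off, which destroys Containment. A group of light leaves, the \emph{trap}, is used to control the variance.

\begin{example}\label{ex}
Fix $0<\alpha<2$, $0<p\le2$ and a small $\varepsilon>0$. Let $\omega=\alpha-1$ if $\alpha>1$, and $\omega=\alpha/4$ otherwise.

\emph{Scales.} The algorithm runs in stages $j\ge j_0$, where $j_0$ is large. In stage $j$ put
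\begin{gather*}
N=4^j,\qquad D=N^{-\alpha},\qquad u=N^{\alpha/2},\qquad w=N^\omega,\qquad L=N^\varepsilon,\\
s=(u^{p+2}w)^{1/(p+3)},\qquad\mu=\frac{s^2}{L^2u^2},\qquad h_0=\frac w\mu .
\end{gather*}
We add the index $j$ when needed. These are powers of $N$, so their values in consecutive stages are comparable. Since $\alpha-1\le\omega<\alpha/2$, for small $\varepsilon$ we have
\begin{equation}\label{eq:scales}
s\le u,\qquad\frac{h_0}s=L^2\Big(\frac su\Big)^p\le\frac1L,\qquad\frac\mu D=\frac{s^2}{L^2},\qquad1\le\frac1{h_0D}\le\mu N .
\end{equation}

\emph{Kernels.} There is a centre $o$, and there are leaves $0,j_0,j_0+1,\dots$ with weights $\lambda_0=1-\mu_{j_0}\ge1/2$ and $\lambda_j=\mu_j-\mu_{j+1}$. Let $\pi(o)=1/2$ and $\pi(l)=\lambda_l/2$. A parameter is a sequence of rates $\theta=(r_l)$ with $0<\inf r_l\le\sup r_l\le1/2$. Set
\[
P_\theta(o,l)=\lambda_lr_l,\qquad P_\theta(l,o)=r_l,
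\]
and put the remaining mass on the diagonal. These kernels are lazy, reversible and ergodic, and $d(\theta,\theta')\le\sup_l|r_l-r_l'|$. Take $C=\{o\}$ and put $Y_n:=2S_n(\one_C)$. Thus $Y$ rises by $1$ at the centre and falls by $1$ elsewhere.

\emph{Stages.} Stage $j$ begins at time $a_j$, where the $a_j$ are $\G_0$-measurable, independent, and uniform on $\{N_j,\dots,2N_j-1\}$. Its length is between $2N$ and $7N$. Its trap consists of the leaves $l\ge j$. They have total weight $\mu$ and a common rate $r$, written $r(k)$ at time $k$. Before stage $j_0$, leaf $0$ has rate $1/w_{j_0-1}$ and the others have rate $1/h_{0,j_0}$. The chain starts at $o$. Each stage has two phases.

\emph{Reset phase.} During the first $t=\lceil1/(h_0D)\rceil\le N$ steps, the common rate of the leaves $l\ge j-1$ moves linearly to $1/h_0$. Leaf $j-1$, if present, then keeps this rate for ever.

\emph{Control phase.} This begins at $b_j=a_j+t$. During its first $N$ steps, $r_0$ moves linearly from $1/w_{j-1}$ to $1/w_j$. Let $T_0<T_1<\cdots$ be the visits to $o$ from time $b_j$ on, and put $Z_i=Y_{T_i}-Y_{T_0}$. Tour $i$ runs from $T_i$ to $T_{i+1}$. The desired mean holding time of the trap is
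\[
h^*(z):=\min\big\{h_0(1+|z|/s)^{1/\varepsilon},\ (s+|z|)/L,\ u\big\}.
\]
Note that $h^*\ge h^*(0)=h_0$, and that the first term can be omitted when $|z|\ge Ls$. The rate $r$ follows three rules.
\begin{itemize}
\item \emph{Steering.} At time $T_i$, move $r$ towards $1/h^*(Z_i)$ by $D$, or all the way if the distance is smaller. Let $h_i$ be the resulting value of $1/r$.
\item \emph{Pushing.} If $|Z_i|\ge Lu$ and tour $i$ enters the trap, add $-\sgn(Z_i)D/L$ to $r$ at each of the first $\lceil u\rceil$ times that the tour spends there.
\item \emph{Stopping.} Let $\varrho$ be the first $i$ with $h_i/h^*(Z_i)\notin[1/30,30]$ or $|Z_i|>L^2u$. From $T_\varrho$ to the end of the stage, keep $r$ fixed.
\end{itemize}
\end{example}

A push changes $r$ by at most $2/(Lu)$ in total. Hence $1/u\lesssim r\lesssim1/h_0$ on every path, and every rate moves by $O(D)$ per step. So $D_n\le\kappa n^{-\alpha}$ for a constant $\kappa$. Each step enters or leaves leaf $0$ with probability at most $r_0$, and $1/4\le\pi(0)\le1/2$. Therefore, on every path,
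\begin{equation}\label{eq:fail}
\inf_xM_{1/8}(x,\theta_n)\ge\frac1{8r_0(n)}\longrightarrow\infty .
\end{equation}
Thus the algorithm belongs to $\AF(\alpha)$.

In this section constants may depend on $\alpha,p,\varepsilon$, but not on the stage. We use Bernstein's inequality for martingales \cite{dlP}: if martingale differences $\chi_i$ have conditional moments $\EE|\chi_i|^q\le\frac12q!\,VB^{q-2}$ for all integers $q\ge2$, then
\begin{equation}\label{eq:bern}
\PP\Big(\max_{k\le\ell}\Big|\sum_{i=1}^k\chi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\ell V+2Bx}\Big).
\end{equation}

\begin{lemma}\label{lem:control}
Run the control phase for $7N$ steps from any state at time $b=b_j$, ignoring the end of the stage. Then
\[
\EE\max_{k\le7N}|Y_{b+k}-Y_b|^2\lesssim L^4u^2,
\qquad
\EE\sum_{k=0}^{7N}\big(|Y_{b+k}-Y_b|^p+r(b+k)^{-p}\big)\lesssim NL^8s^p .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one tour.} Let $i<\varrho$ and condition on $\G_{T_i}$. Write $\zeta_i=Z_{i+1}-Z_i=1-H_i$, where $H_i$ is the time that the tour spends in a leaf. During the tour every rate stays within a constant factor of its initial value, so
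\[
\PP(H_i>x)\lesssim\sum_l\lambda_lr_le^{-cr_lx}.
\]
The leaves outside the trap have $1/r_l\lesssim h_0\lesssim h_i$. Their sum of $\lambda_l/r_l$ is $O(w)=O(\mu h_0)$, because $w_j$ grows geometrically. Consequently, for a constant $K$ and all integers $q\ge2$,
\begin{equation}\label{eq:mom}
\EE|\zeta_i|^q\le q!\,K^q\mu h_i^{q-1},\qquad
\PP(H_i>x)\lesssim e^{-cx/h_i},\qquad
\PP(|\zeta_i|\ge h_i)\gtrsim\mu/h_i .
\end{equation}

If no rate changed during the tour, we would have $\EE H_i=\sum_l\lambda_lr_l/r_l=1$. The motion of $r_0$ changes the probability that a stay in leaf $0$ exceeds $k$ by $O(k^2e^{-ck/w}/(wN))$. That leaf is entered with probability $O(1/w)$, so the effect on $\EE H_i$ is $O(w/N)$.

If $|Z_i|\ge Lu$, then $h_i\asymp u$. A push changes the probability that a stay in the trap exceeds $k$ by an amount with the sign of $Z_i$. This amount is $O(ke^{-ck/u}/(Lu))$, and its size is $\gtrsim1/L$ for $u\le k\le2u$. The trap is entered with probability $\asymp\mu/u$. Hence
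\begin{equation}\label{eq:mean}
\EE\zeta_i=-\delta_i\sgn(Z_i)\one\{|Z_i|\ge Lu\}+O(w/N),\qquad\delta_i\asymp\mu/L .
\end{equation}
By \eqref{eq:scales}, $w/N=o(\mu/L)$.

\emph{Step 2: the rate follows its target.} Divide the tours into blocks. A block beginning at $i$ has $\ell=\lceil10/(hD)\rceil\lesssim N$ tours, where $h=h^*(Z_i)$. Put $v=s+|Z_i|$. We claim that, with conditional probability $1-O(e^{-cL})$, the following hold up to index $(i+\ell)\wedge\varrho$:
\begin{itemize}
\item[(A)] $h^*(Z)$ stays in $[h/2,2h]$;
\item[(B)] the changes in $r$ due to pushes have total size at most $1/(20h)$.
\end{itemize}
Choose $c'>0$ so that $|z-Z_i|\le c'v$ implies $h^*(z)\in[h/2,2h]$, and stop when $Z$ leaves this range. Until then, a push can occur only if $v\gtrsim Lu$ and $\ell\lesssim u$. So the means \eqref{eq:mean} have total size $O(v/L)$. The centred increments satisfy the hypothesis of \eqref{eq:bern} with $B\lesssim h\le v/L$ and $\ell V\lesssim\ell\mu h\lesssim s^2/L^2$. This proves (A). If pushes can occur, each of the $O(u)$ tours has a push with conditional probability $O(\mu/u)$. More than $L/40$ pushes therefore have probability $O(e^{-cL})$. This proves (B).

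Suppose that $h_i/h\in[1/8,8]$, as is true for the first block, and that (A) and (B) hold. Each steering step reduces the distance from $r$ to $[1/(2h),2/h]$ by $D$, or to zero. Initially this distance is at most $6/h$. Thus $rh$ stays in $[3/40,9]$, and the ratio in the stopping rule stays in $[1/30,30]$. At the end of the block $rh\in[1/4,4]$, so the next block again starts with a ratio in $[1/8,8]$. By induction, the ratio causes a stop by tour $7N$ with probability $O(Ne^{-cL})$.

\emph{Step 3: confinement.} Outside an event of probability $O(Ne^{-cL})$, the wait $T_0-b$ and all tours with $i\le7N$ are shorter than $Lu$. Suppose in addition that $\varrho\le7N$ and $|Z_\varrho|>L^2u$. Then, in some final run of $\ell$ tours, $|Z|$ has moved from below $2Lu$ to above $L^2u$, while $Z$ kept its sign and $|Z|\ge Lu$. By \eqref{eq:mean}, the sum of the centred increments over these tours has size at least $x:=L^2u/2+c\ell\mu/L$.

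Apply \eqref{eq:bern} with $V\lesssim\mu u$ and $B\lesssim u$. The exponent has size $\gtrsim x/(Lu)\gtrsim L$. A union bound over the start and length of the run, together with Step 2, gives
\begin{equation}\label{eq:rho}
\PP(\varrho\le7N)\lesssim N^2e^{-cL}.
\end{equation}
Since $|Y_{b+k}-Y_b|\le k$ always, the first assertion of the lemma follows.

\emph{Step 4: large errors are short-lived.} Let $\psi_v$ be the even convex function with $\psi_v(0)=0$ and $\psi_v'(z)=\min(z/v,1)$ for $z\ge0$. Put
\[
\mathcal R_i(v):=\psi_v(Z_i+\zeta_i)-\psi_v(Z_i)-\psi_v'(Z_i)\zeta_i\ge0 .
\]
Let $4Ls\le v\le4L^2u$ and $\varrho':=\varrho\wedge(7N+1)$. The function $\psi_s-\psi_v$ vanishes at $0$, is $1$-Lipschitz, and is non-decreasing in $|z|$. Evaluate it at $Z_{\varrho'}$ and use \eqref{eq:mean}. The pushes have the favourable sign, so
\begin{equation}\label{eq:local}
\EE\sum_{i<\varrho'}\mathcal R_i(v)\le\EE\sum_{i<\varrho'}\mathcal R_i(s)+O(w).
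\end{equation}

We have $\mathcal R_i(s)\le\zeta_i^2/(2s)$. If $|Z_i|\le2s$, then $h_i\lesssim h_0$, so the conditional mean of $\mathcal R_i(s)$ is $O(w/s)$. If $|Z_i|>2s$, then $\mathcal R_i(s)=0$ unless $|\zeta_i|>|Z_i|/2\gtrsim Lh_i$, and \eqref{eq:mom} gives the same bound. The right side of \eqref{eq:local} is therefore $O(Nw/s)$.

If $v/4<|Z_i|\le v/2$, then $v/L^2\lesssim h_i\le v/2$. By \eqref{eq:mom}, the conditional mean of $\mathcal R_i(v)$ is then $\gtrsim\mu h_i/v\gtrsim\mu/L^2$. So the expected number of such $i<\varrho'$ is at most a constant times
\[
\frac{L^2Nw}{\mu s}=L^4N(s/u)^p .
\]
Summing over dyadic values of $v$ yields
\begin{equation}\label{eq:Zp}
\EE\sum_{i<\varrho'}(s+|Z_i|)^p\lesssim N(Ls)^p+L^4N(s/u)^p(L^2u)^p\lesssim NL^8s^p .
\end{equation}

\emph{Step 5: from tours to steps.} Tour $i<\varrho'$ occupies $1+H_i$ steps. During it, $|Y-Y_{T_0}|\le|Z_i|+H_i$ and $1/r\lesssim h_i\lesssim s+|Z_i|$. The first tail bound in Step 1 gives $\EE(1+H_i)\lesssim1$ and $\EE(1+H_i)^{1+p}\lesssim h_i^p$. So the tour contributes $O((s+|Z_i|)^p)$ in conditional mean to the sum of $|Y-Y_{T_0}|^p+r^{-p}$. The initial wait has $\EE(T_0-b)^p\lesssim h_0^p$ and adds $O(Nh_0^p)$ in all. The second assertion now follows from \eqref{eq:rho} and \eqref{eq:Zp}.
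\end{proof}

\begin{thm}\label{thm:upper}
Let $0<\alpha<2$, $0<p\le2$ and $\delta>0$. For small enough $\varepsilon$, the algorithm of Example \ref{ex} belongs to $\AF(\alpha)$ and satisfies
\begin{equation}\label{eq:maxup}
\Big(\EE\max_{k\le n}S_k(\one_C)^2\Big)^{1/2}=O(n^{\alpha/2+\delta}).
\end{equation}
If $\alpha>1$, it also satisfies
\begin{equation}\label{eq:pup}
\big(\EE|S_n(\one_C)|^p\big)^{1/p}=O(n^{e_p+\delta}),\qquad e_p:=\frac{(p+4)\alpha-2}{2p+6}.
\end{equation}
\end{thm}

\begin{proof}
We first show that a reset phase beginning at $a=a_j$ satisfies
\begin{equation}\label{eq:reset}
\max_{k\le t}\EE\big[(Y_{a+k}-Y_a)^2\mid\G_a\big]\lesssim r(a)^{-2}+s^2,
\qquad
\EE\max_{k\le t}(Y_{a+k}-Y_a)^2\lesssim u^2 .
\end{equation}
Given $\G_a$, the kernels of this phase are deterministic. The part of the phase before the first visit to $o$ has a length with second moment $O(r(a)^{-2}+h_0^2)$. Since $\pi(o)=1/2$, for the rest it suffices to treat the chain started from $\pi$ at an arbitrary time in the phase. This chain has law $\pi$ throughout.

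We use the Poisson decomposition of \cite{AM}. Let $g_k(o)=0$ and $g_k(l)=1/r_l(k)$. Then $2\one_C-1=P_{\theta_k}g_k-g_k$, so the $k$th increment of $Y$ equals
\[
\big[P_{\theta_k}g_k(X_k)-g_k(X_{k+1})\big]+(g_k-g_{k+1})(X_{k+1})+\big[g_{k+1}(X_{k+1})-g_k(X_k)\big].
\]
The first term is a martingale difference with variance at most $\sum_l\lambda_l/r_l(k)\lesssim w+\mu/r(k)$. As $r(a+k)\ge k/(th_0)$, these variances sum to
\[
O(tw+\mu u+\mu th_0\log N)=O\big((\mu/D)\log N\big)=O(s^2).
\]
Because $r$ is monotone, the partial sums of the other two terms are $O(u)$ on every path, and are $O(h_0+\sqrt\mu\,u)=O(s)$ in $L^2$. With Doob's inequality this proves \eqref{eq:reset}.

Adding the maximal bounds of Lemma \ref{lem:control} and \eqref{eq:reset} over the stages begun by time $n$ proves \eqref{eq:maxup}.

For \eqref{eq:pup}, the random starting times turn the time average in Lemma \ref{lem:control} into a bound at a fixed time. Condition on $a_{j+1}$, and let $n'=n\wedge a_{j+1}$. All rates at time $b_j$ are deterministic. So the law of $(Y_{b_j+k}-Y_{b_j},r(b_j+k))_{k\ge0}$, with the end of the stage ignored, depends on the past only through $X_{b_j}$. Counting the trap as one state, there are at most $j+2$ possibilities. Also $b_j$ takes each value with probability at most $1/N$. Summing over these values and states gives
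\[
\EE\big[|Y_{n'}-Y_{b_j}|^p+r(n')^{-p};\ b_j\le n'\big]\lesssim\frac{j+2}N\cdot NL^8s^p .
\]
Taking $n\ge8N$ bounds $\EE\,r(a_{j+1})^{-p}$. So by \eqref{eq:reset} and Jensen's inequality, the part of the next reset phase before any given time obeys a $p$th moment bound of the same order. Apart from a bounded initial piece, $Y_n$ is a sum of $O(\log n)$ such contributions. Since $s=N^{e_p}$ when $\alpha>1$, this proves \eqref{eq:pup}.
\end{proof}

\begin{remark}
We have $e_2=(3\alpha-1)/5$, and $e_p\downarrow(2\alpha-1)/3$ as $p\downarrow0$. Hence none of the exponents in Theorem \ref{thm:lower}(ii)--(iv) can be increased, even for lazy reversible kernels on a countable space. For $\alpha<7/6$ there is an algorithm in $\AF(\alpha)$ that estimates $\pi(C)$ with mean squared error $o(1/n)$.
\end{remark}

\section{An example for all bounded functions}\label{sec:all}

Example \ref{ex} balances the time spent in leaf $0$ against the time spent in the trap, so it helps only functions that take similar values on the two. We remove this restriction by realising the leaves as finely interleaved random sets.

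\begin{thm}\label{thm:all}
Let $\pi$ be uniform on $[0,1)$, and let $0<\alpha<5/4$ and $\delta>0$. There is an algorithm in $\AF(\alpha)$, with reversible kernels and with $\inf_xM_{1/8}(x,\theta_n)\to\infty$ on every path, such that the following holds. For every bounded measurable $f$ there is a random variable $\sigma_f\ge0$ with $\EE\sigma_f^2\le(1+\delta)^2\operatorname{Var}_\pi f$ for which, with $B$ an independent standard Brownian motion,
\begin{itemize}
\item[(i)] $S_n(f)/\sqrt n$ converges in distribution to $\sigma_fB_1$;
\item[(ii)] if $\alpha<7/6$, then $\limsup_n\EE S_n(f)^2/n\le(1+\delta)^2\operatorname{Var}_\pi f$;
\item[(iii)] if $\alpha<1$, then $\hat S_n(f)$ converges in distribution to $\sigma_fB$ in $C[0,1]$.
\end{itemize}
\end{thm}

\begin{proof}
Write $J_n$ for the chain of Example \ref{ex} and $\pi^*$ for its target. By Theorem \ref{thm:upper} we can choose it so that $Y_n/\sqrt n\to0$ in probability. We can also arrange convergence in $L^2$ if $\alpha<7/6$, and $\max_{k\le n}|Y_k|/\sqrt n\to0$ in $L^2$ if $\alpha<1$. (For $\alpha=1$, use a slightly larger exponent.)

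Let $U_n(x)$ count the visits of $J_1,\dots,J_n$ to $x$, and put $Y_n^j:=\lambda_jU_n(o)-U_n(j)$ for $j\ge j_0$. We have $\lambda_j\one_{\{o\}}-\one_{\{j\}}=(P_\theta-I)(\one_{\{j\}}/r_j)$, and $r_j$ is a deterministic constant after a deterministic time. So $Y^j$ is a bounded term plus a martingale with bounded increments. In particular there are constants $K_j\ge1$ with
\[
\Big\|\max_{k\le n}|Y_k^j|\Big\|_2\le K_j\sqrt n .
\]
It follows that $U_n(x)/n\to\pi^*(x)$ in probability for every $x\ne0$. Choose $\varepsilon_j>0$ with $\sum_jK_j\varepsilon_j\le\delta$.

Independently of $J$, we draw a partition $\{I_x\}$ of $[0,1)$ with lengths $|I_x|=\pi^*(x)$. Let $I_o=[0,1/2)$ and $V_{j_0}=[1/2,1)$. Given $V_j$, cut it into finitely many intervals of length at most $\ell_j$. Regard each as a circle, and place in each, independently and uniformly, an arc of relative length $\pi^*(j)/|V_j|$. Let $I_j$ be the union of the arcs, and $V_{j+1}=V_j\setminus I_j$. Finally put $I_0=\bigcap_jV_j$.

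Write $f_V$ for the mean of $f$ on a set $V$, and $f_x=f_{I_x}$. Given the earlier choices, $\chi_j:=\int_{I_j}f-|I_j|f_{V_j}$ is a sum of independent centred terms, one for each interval. By the Cauchy--Schwarz inequality, $\EE\chi_j^2\le\ell_j\pi(f^2)$. Moreover,
\[
f_j-f_{V_j}=\frac{\chi_j}{|I_j|},\qquad f_{V_{j+1}}-f_{V_j}=-\frac{\chi_j}{|V_{j+1}|},\qquad f_{V_j}\to f_0,
\]
and $|V_j|\ge1/4$. If $\ell_j$ decreases fast enough, we therefore have, for every bounded $f$,
\begin{equation}\label{eq:mix}
\EE(f_j-f_0)^2\le\varepsilon_j^2\,\pi(f^2).
\end{equation}

Given $J$ and the partition, let the $X_n$ be independent, with $X_n$ uniform on $I_{J_n}$. The partition is drawn at the start and forms part of the parameter. From a point of $I_x$, the kernel picks $y$ with probability $P_\theta(x,y)$ and draws uniformly from $I_y$. These kernels are reversible and ergodic, and they have the same $D_n$ as before. They satisfy \eqref{eq:fail}, and Definition \ref{def}(c) holds with $C=I_o$.

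Assume that $\pi(f)=0$. Then $f_o=-\sum_l\lambda_lf_l$, so
\begin{equation}\label{eq:dec}
S_n(f)=W_n-f_0Y_n-\sum_{j\ge j_0}(f_j-f_0)Y_n^j,\qquad W_n:=\sum_{k=1}^n\big(f(X_k)-f_{J_k}\big).
\end{equation}
The term $f_0Y_n$ is negligible in the sense needed for each of (i)--(iii). By \eqref{eq:mix} and independence, the maximum up to time $n$ of the absolute value of the $j$th term of the series has $L^2$ norm at most $K_j\varepsilon_j\sqrt{n\pi(f^2)}$.

Let $v_x$ be the variance of $f$ on $I_x$. Applying \eqref{eq:mix} to $f$ and $f^2$ shows that $v_j\to v_0$ almost surely. Hence, given the partition,
\[
\frac1n\sum_{k=1}^nv_{J_k}=v_0+\sum_{x\ne0}(v_x-v_0)\frac{U_n(x)}n\longrightarrow\sum_x\pi^*(x)v_x\le\pi(f^2)
\]
in probability. By bounded convergence, $\limsup_n\EE W_n^2/n\le\pi(f^2)$. The triangle inequality in \eqref{eq:dec} gives (ii).

For (i) and (iii), condition on the partition and truncate the series at $j=j_1$. At each step reveal first $J_k$ and then $X_k$. Up to a bounded term, $W_n$ minus the truncated series is then a martingale with bounded increments. The conditional variance of the second half-step is $v_{J_k}$. That of the first is eventually a fixed function of $J_{k-1}$, vanishing outside $\{o,j_0,\dots,j_1\}$. So the predictable quadratic variation, divided by $n$, converges in probability to a limit $\sigma_{f,j_1}^2$ that depends only on the partition.

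By the martingale functional CLT \cite[Section 18]{Bi}, bounded increments and this convergence imply that the rescaled path converges to $\sigma_{f,j_1}B$. The triangle inequality gives $|\sigma_{f,j}-\sigma_{f,j-1}|\le K_j|f_j-f_0|$. Thus $\sigma_{f,j_1}$ converges in $L^2$ to some $\sigma_f$ with $\EE\sigma_f^2\le(1+\delta)^2\pi(f^2)$. The maximal bound following \eqref{eq:dec} controls the tail of the series uniformly in $n$, so we may let $j_1\to\infty$. This proves (i) and (iii).
\end{proof}

\begin{remark}
Theorem \ref{thm:all} shows that the thresholds in Corollary \ref{cor} cannot be lowered, even if good behaviour is assumed for every bounded function. The limiting variance is random through the initial partition; random limiting variances also appear in the adaptive CLT of \cite{AFo}. The examples use detailed knowledge of $\pi$ and are not proposed as practical samplers. They mark the limit of what can be deduced about estimation from the \AF{} property.
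\end{remark}

\end{document}
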